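\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\tm}{t_{\rm mix}}
\newcommand{\tc}{t_{\rm cor}}
\newcommand{\tb}{t_{\rm bias}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\veps}{\varepsilon}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\KL}{KL}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{\Large\bf Optimal Mixing Parameters for Regret Bounds in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\sloppy
\maketitle

\begin{abstract}
We determine how far the mixing time in the regret bound $\tilde O(\sqrt{\tm SAT})$ for uniformly ergodic Markov decision processes can be lowered, by proving lower bounds that can be based on any given ergodic Markov chain. Under mild regularity conditions and up to logarithmic factors, the smallest usable parameter is the integrated autocorrelation time when the maximum over all policies is taken. It is the worst-case bias span when the learner has to adapt to the chain of the optimal policy. The inverse pseudo-spectral gap works in the first case and fails in the second. The eigenvalue gap $\gamma$ fails in both, as the minimax regret for given $\gamma$ is $\tilde\Theta(S\sqrt{AT/\gamma})$.
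\end{abstract}

\section{Introduction}

A regret bound for $T$ steps in an average reward Markov decision process (MDP) with $S$ states and $A$ actions needs a further parameter that describes the transition structure. Jaksch et al.~\cite{ucrl} used the diameter. For uniformly ergodic MDPs, Ortner~\cite{ortner} stated a bound of $\tilde O(\sqrt{\tm SAT})$, where $\tm$ is the largest mixing time of any policy. He pointed out two ways to do better: one could look for a smaller mixing parameter, or one could use the parameter of the optimal policy alone. His analysis also contains a natural candidate, the pseudo-spectral gap of Paulin~\cite{paulin}, which is then bounded by the mixing time.

Since then, bounds of $\tilde O(\sqrt{\spn(h^*)SAT})$ in terms of the optimal bias span have been obtained~\cite{zhangji,boonezhang}. These imply a bound of the order stated in~\cite{ortner}. Variance-dependent bounds were given in~\cite{talebi}. The sharpest we know, due to Zamir et al.~\cite{zamir}, has leading term $\tilde O(\sqrt{SA\,{\rm Var}})$, where ${\rm Var}$ is the random variance accumulated along the learner's trajectory.

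The matching lower bounds are each proved on one specially built family of MDPs, for a given diameter~\cite{ucrl}, span~\cite{regal}, or variance~\cite{talebi,zhou}. Such a bound fixes the exponent of a parameter, but it does not tell which other parameters could take its place. The lower bounds of \cite{buka,boonemaillard} do apply to individual MDPs, but they concern the gap-dependent logarithmic regime. On the side of Markov chains, it is known that the eigenvalue gap controls mixing and expansion only up to factors depending on $S$~\cite{jerison,mehta}. We are not aware of work on what this means for the regret.

In this note we give three lower bounds, each matched up to logarithmic factors after polynomially many steps.

The first holds in a small neighborhood of \emph{every} ergodic chain with \emph{every} reward function. It is a converse to the idea of~\cite{ortner} of deriving regret bounds from concentration: any robust parameter that bounds the regret must also bound the variance of empirical averages. Thus the best replacement for $\tm$ is the integrated autocorrelation time.

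The second shows that the two improvements proposed in~\cite{ortner} cannot be fully combined. If the learner has to adapt to a parameter of the optimal policy's chain, then the worst-case bias span of that chain cannot be improved upon, whatever the chain is.

The third holds for every prescribed spectrum in $[0,1)$ and identifies Kemeny's constant as the best parameter that can be read off such a spectrum. In particular, the regret can be of order $S\sqrt{AT}$ although all nontrivial eigenvalues of all policies vanish.

The proofs build on known ideas. We average over hidden good actions as in~\cite{acfs,ucrl}, and we tilt transition probabilities along the value function as is done for policy evaluation in~\cite{khamaru}. The second bound combines a tree of arms~\cite{domingues} with a trade-off between instances of the kind found in~\cite{pareto,zamir}. The upper bound follows the variance analysis of~\cite{zhangji,zamir}. Its new step replaces the variance along the learner's trajectory by that of stationary policies.

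\section{Setting}

We consider MDPs with $S$ states, $A\geq 2$ actions, transition distributions $p(\cdot|s,a)$, and rewards in $[0,1]$ with means $r(s,a)$. A chain $P$ is \textit{uniformly ergodic} if $P^n\to\one\mu^\top$ for a distribution $\mu$, and \textit{ergodic} if it is also irreducible. An MDP has one of these properties if the chain $P_\pi$ of every deterministic stationary policy $\pi$ has it. We write $\mu_\pi$ for the stationary distribution and $\rho_\pi$ for the average reward of $\pi$.

In a uniformly ergodic MDP the equation
\begin{equation}\label{eq:opt}
 \rho^*+h^*(s)=\max_a\big\{r(s,a)+p(\cdot|s,a)^\top h^*\big\}
\end{equation}
has a solution with $\rho^*=\max_\pi\rho_\pi$ (Section 8.4 of \cite{puterman}). Let $\pi^*$ denote a policy attaining the maxima. In an ergodic MDP these are exactly the optimal policies. The \textit{regret} is $R_T:=T\rho^*-\sum_{t=1}^T r_t$. By $N_s$ and $N_{s,a}$ we denote the numbers of visits to $s$ and to $(s,a)$ within $T$ steps.

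Let $\spn(f):=\max f-\min f$. For any number $\rho$ and any function $h$ on the states, the \textit{advantage} with respect to $(\rho,h)$ is $\alpha(s,a):=r(s,a)+p(\cdot|s,a)^\top h-h(s)-\rho$. Telescoping shows that for every algorithm and every policy $\pi$,
\begin{equation}\label{eq:adv}
 \Big|\,\E\sum_{t=1}^T \big(r_t-\rho-\alpha(s_t,a_t)\big)\Big|\leq\spn(h),
 \qquad \rho_\pi=\rho+\sum_s\mu_\pi(s)\,\alpha(s,\pi(s)).
\end{equation}

Our lower bounds hold for all randomized algorithms and all initial states. They use ergodic MDPs with deterministic rewards known to the learner. They are stated for $\E R_T$, and since $R_T\leq T$ they also limit bounds that hold with probability $1-\frac1T$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

\section{Preliminaries on Markov Chains}

\subsection{Mixing Parameters}

Let $P$ be uniformly ergodic with stationary distribution $\mu$ and eigenvalues $1,\lambda_2,\ldots,\lambda_S$. Its mixing time $\tm(P)$ is the least $n\geq1$ for which all rows of $P^n$ are within total variation distance $\frac14$ of $\mu$. Let $D:=\sum_{n\geq0}(P^n-\one\mu^\top)$. The \textit{bias} of a reward vector $r$ is $h:=Dr$. Up to an additive constant it is the only solution of $h-Ph=r-\rho\one$, where $\rho:=\mu^\top r$.

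Write $V_p(f)$ for the variance of $f$ under a distribution $p$, and set
\[
 \sigma_s^2:=V_{P(s,\cdot)}(h),\qquad
 \sigma^2(P,r):=\sum_s\mu(s)\sigma_s^2,\qquad
 W(P,r):=\sum_s\sqrt{\mu(s)}\,\sigma_s .
\]
Here $\sigma^2(P,r)$ is the asymptotic variance in the central limit theorem for the sum of rewards. We consider the parameters
\begin{align*}
 \tc(P)&:=1+\max_{r\in[0,1]^S}\sigma^2(P,r),\\
 \tb(P)&:=\max\Big\{1,\max_{r\in[0,1]^S}\spn(Dr)\Big\},\\
 \kappa(P)&:=\operatorname{tr}D=\sum_{i\geq2}\frac1{1-\lambda_i}.
\end{align*}
These are the \textit{integrated autocorrelation time} for bounded rewards, the \textit{worst-case bias span}, and \textit{Kemeny's constant}. For ergodic $P$ the \textit{pseudo-spectral gap} is $\beta:=\max_{k\geq1}(1-\|P^k\|^2)/k$, where $\|\cdot\|$ is the operator norm on the functions of mean zero in $L^2(\mu)$. It satisfies $1/\beta\leq2\tm$ (Proposition 3.4 of~\cite{paulin}). For an MDP, $\tm$, $\tc$, and $\tb$ denote the maxima over all policies.

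By stationarity, every function $f$ satisfies
\begin{equation}\label{eq:var}
 \sum_s\mu(s)V_{P(s,\cdot)}(f)=\sum_s\mu(s)\,(f-Pf)(s)\,(f+Pf)(s).
\end{equation}
The following relations are essentially known, cf.~\cite{paulin,seneta}.

\begin{lemma}\label{lem:rel}
We have $\tc\leq2\tb\leq4\tm$ and $\tb\leq\max\{1,\kappa\}$. For ergodic chains, $\tc\leq1+1/\beta$.
\end{lemma}
\begin{proof}
Let $r\in[0,1]^S$. Shifting $h$ so that $|h|\leq\spn(h)/2$ and using $|h-Ph|\leq1$ in \eqref{eq:var} gives $\sigma^2(P,r)\leq\spn(h)$. Any two rows of $P^{\tm}$ are within distance $\frac12$, so $\spn(P^nr)\leq2^{-\lfloor n/\tm\rfloor}$ and $\spn(h)\leq2\tm$.

Next, $D(x,y)\leq D(y,y)$ for all $x,y$. Indeed, for recurrent $y$ the difference is $\mu(y)$ times the expected hitting time of $y$ from $x$, and for transient $y$ the entry $D(x,y)$ is the expected number of visits to $y$. Since the rows of $D$ sum to zero,
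\[
 h(x)-h(x')=\sum_y\big(D(x,y)-D(x',y)\big)r(y)\leq\sum_y\big(D(y,y)-D(x',y)\big)=\kappa .
\]

Finally, if $k$ attains $\beta$, then $\|P^k\|\leq1-k\beta/2$, so that $\sum_n\|P^n\|\leq2/\beta$. In $L^2(\mu)$ we have $\|r-\rho\one\|\leq\frac12$ and hence $\|Dr\|\leq1/\beta$. Now \eqref{eq:var} and Cauchy--Schwarz give $\sigma^2(P,r)\leq1/\beta$.
\end{proof}

\begin{lemma}\label{lem:sum}
In a uniformly ergodic MDP, every algorithm and every real function $u$ on the state-action pairs satisfy
\[
 \E\sum_{t=1}^Tu(s_t,a_t)\leq T\max_\pi\sum_s\mu_\pi(s)u(s,\pi(s))+\spn(u)\,\tb .
\]
\end{lemma}
\begin{proof}
Solve \eqref{eq:opt} for the rewards $u$. Up to a constant the solution is the bias of a policy, so its span is at most $\spn(u)\tb$. All advantages are nonpositive, and \eqref{eq:adv} gives the claim.
\end{proof}

\subsection{Splitting and Perturbing a Chain}

A \textit{splitting} $\bar P$ of $P$ replaces each state $y$ by $m_y\geq1$ copies. From any copy of $s$ it moves to any given copy of $y$ with probability $P(s,y)/m_y$. Rewards are inherited by the copies.

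\begin{lemma}\label{lem:split}
Splitting an ergodic chain preserves $\tm$, $\beta$, and reversibility, and it increases $\tc$ by at most $\frac14$. If $P$ has $m$ states, then for every $r$ and every $S\geq2m$ there is a splitting with $S$ states and
\[
 W(\bar P,r)\geq\sqrt{S\sigma^2(P,r)/2}.
\]
\end{lemma}
\begin{proof}
Each copy of $s$ has stationary probability $\mu(s)/m_s$, and $\bar P^n$ is the splitting of $P^n$ for $n\geq1$. This gives the claims on $\tm$ and reversibility. Every function is the orthogonal sum of an inherited function and a function $e$ with mean zero over the copies of each state. On the first part $\bar P$ acts like $P$, and $\bar Pe=0$, so $\beta$ is unchanged. A reward vector $r+e$ with values in $[0,1]$ has bias $h+e$. The one-step variance of $h+e$ exceeds that of $h$ by an average of reward variances among copies of a state, which is at most $\frac14$.

For the last claim let $\sigma^2:=\sigma^2(P,r)>0$. As $S/2+m\leq S$, there are positive integers $m_s\geq S\mu(s)\sigma_s^2/(2\sigma^2)$ with sum $S$. Then $W(\bar P,r)=\sum_s\sqrt{m_s\mu(s)}\,\sigma_s\geq\sqrt{S/(2\sigma^2)}\,\sigma^2$.
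\end{proof}

We call a chain $P'$ \textit{$\eta$-close} to $P$ if $|P'(s,y)-P(s,y)|\leq\eta P(s,y)$ for all $s,y$.

\begin{lemma}\label{lem:pert}
Let $P$ be ergodic with $S$ states, let $H\geq\tb(P)$, and let $P'$ be $\eta$-close to $P$ with $\eta\leq1/(25SH^2)$. Then $P'$ is ergodic and the following holds.
\begin{enumerate}
\item[(a)] $0.9\,\mu(s)\leq\mu'(s)\leq1.1\,\mu(s)$ for all $s$, and $\tb(P')\leq2H$.
\item[(b)] Let $h'$ be the bias of $r\in[0,1]^S$ under $P'$. Every distribution $p\leq(1+\eta)P(s,\cdot)$ satisfies $\sqrt{V_p(h')}\leq1.1\,\sigma_s+\frac1{25S}$. Moreover, $\tc(P')\leq3\tc(P)$.
\item[(c)] If also $\eta\leq1/(24\tm(P))$, then $\tm(P')\leq3\tm(P)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two chains have the same positive entries. By the Markov chain tree theorem, $\mu(s)$ is proportional to the sum, over the spanning trees directed towards $s$, of the product of their $S-1$ transition probabilities. Hence $\mu'(s)/\mu(s)$ and its inverse are at most $(\frac{1+\eta}{1-\eta})^{S-1}\leq e^{1/12}$, cf.~\cite{ocinneide}.

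The vector $u:=(P'-P)h'$ has span at most $\eta\spn(h')$, and $h'-Ph'=r+u-\rho'\one$. So $h'-h$ equals $Du$ up to a constant, and $\spn(h'-h)\leq\eta H\spn(h')$. It follows that $\spn(h')\leq2H$ and $\spn(h'-h)\leq\frac2{25S}$. This completes (a). As $V_p(h)\leq(1+\eta)\sigma_s^2$, the triangle inequality for standard deviations gives the first claim of (b). With (a) it yields $\sigma^2(P',r)\leq3\sigma^2(P,r)+1$.

For (c) let $n:=3\tm(P)$. The rows of $P^n$ are within $\frac18$ of each other and within $n\eta/2\leq\frac1{16}$ of the respective rows of $P'^n$. So the latter are within $\frac14$ of each other, and hence of $\mu'$.
\end{proof}

\section{Algorithm}

We use Algorithm~\ref{alg} to show that the lower bounds are tight. It combines optimism under a span constraint~\cite{regal} with an empirical Bernstein bonus, and we make no attempt to make it efficient. By Lemma~\ref{lem:rel}, its input $H$ can be twice any upper bound on $\tm$.

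Let $\iota:=\log(2SAT)$. For a state-action pair $x$, let $n_x$ be the number of observations $(r,s')$ of $x$ made before the current phase. For a function $f$, let $\hat m_x(f)$ and $\hat\sigma_x(f)$ be the empirical mean and standard deviation of $r+f(s')$ over these observations. If there are none, set $n_x:=1$ and $\hat m_x=\hat\sigma_x:=0$. With a sufficiently large universal constant $C_0$, define
\[
 U_x(f):=\hat m_x(f)+C_0\bigg(\hat\sigma_x(f)\sqrt{\frac{\iota}{n_x}}+\frac{H\iota}{n_x}\bigg).
\]

\begin{algorithm}[ht]
\caption{Optimistic Bias}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $T$, a number $H\geq\tb$
\FOR{phases $k=1,2,\ldots$}
\STATE Among all $(\rho,f)\in[0,1]\times[0,H]^S$ with $\rho+f(s)\leq\max_aU_{s,a}(f)$ for all $s$, let $(\rho_k,h_k)$ be one with largest $\rho$.
\STATE Play $a_t\in\arg\max_aU_{s_t,a}(h_k)$ until some pair $x$ has been visited $n_x$ times in this phase.
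\ENDFOR
\end{algorithmic}
\end{algorithm}

The feasible set in line 3 is compact and contains $(0,0)$, so the algorithm is well defined.

\section{Regret Analysis}

Let $\M_\eta(P,r)$ be the set of MDPs with $A$ actions in which every action in state $s$ pays $r(s)$ and every $P_\pi$ is $\eta$-close to $P$. The first lower bound holds even if the learner is told $P$, $r$, and $\eta$.

\begin{theorem}\label{thm:chain}
Let $P$ be any ergodic chain with $S$ states, $r\in[0,1]^S$, $H\geq\tb(P)$, and $0<\eta\leq1/(25SH^2)$. For every algorithm and every $T$ there is an MDP in $\M_\eta(P,r)$ with
\[
 \E R_T\geq\frac{W(P,r)}{200}\sqrt{AT}-\frac{SAH}{\eta}.
\]
\end{theorem}

In the second lower bound, $P$ prescribes the chain of the optimal policy only.

\begin{theorem}\label{thm:optimal}
Let $P$ be any ergodic chain with $m\geq2$ states. Let $S\geq2m$, $A\geq3$, $L\geq1$, and suppose that $H:=\tb(P)\geq\log_2S$ and $T\geq10^6L^2HSA$. Then there are ergodic MDPs $M_0,\ldots,M_K$ with $S$ states, $A$ actions, and mixing time at most $CS\,\tm(P)^2$ such that:
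\begin{enumerate}
\item[(a)] The unique optimal policy of $M_0$ induces a splitting of $P$.
\item[(b)] For $j\geq1$, every optimal policy of $M_j$ has mixing time at most $CH$.
\item[(c)] Every algorithm satisfies
\[
 \E_{M_0}R_T\geq\frac cL\sqrt{HSAT}-H
 \quad\text{or}\quad
 \max_{j\geq1}\E_{M_j}R_T\geq\frac L2\sqrt{HSAT}-H .
\]
\end{enumerate}
\end{theorem}

The third lower bound prescribes the eigenvalues.

\begin{theorem}\label{thm:spectrum}
Let $S\geq3$, $\lambda_2,\ldots,\lambda_S\in[0,1)$, $\kappa:=\sum_i\frac1{1-\lambda_i}$, and $T\geq2\kappa SA$. For every algorithm there is an ergodic MDP in which every stationary policy, deterministic or randomized, has exactly the eigenvalues $1,\lambda_2,\ldots,\lambda_S$, and
\[
 \E R_T\geq\frac{\sqrt{\kappa SAT}}{4800}-\kappa .
\]
\end{theorem}

A single algorithm matches all three bounds.

\begin{theorem}\label{thm:upper}
In every uniformly ergodic MDP with $\tb\leq H$, Algorithm~\ref{alg} satisfies
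\[
 \E R_T\leq C\sqrt{\min\{\tc,\,\tb(P_{\pi^*})\}\,SAT\iota}+CH^{3/2}S^2A\iota^2 .
\]
On the class $\M_\eta(P,r)$ of Theorem~\ref{thm:chain}, with input $2\tb(P)$, the first term can be replaced by $C(W(P,r)+1)\sqrt{AT\iota}$.
\end{theorem}

Thus, whenever $W(P,r)\geq1$, the minimax regret near $(P,r)$ is $\tilde\Theta(W(P,r)\sqrt{AT})$ after polynomially many steps. For example, the lazy walks on the undirected and on the directed cycle both have uniform stationary distribution and mixing time of order $S^2$. On the undirected cycle, the reward $\frac12(1+\cos\frac{2\pi s}S)$ gives $W$ of order $S^{3/2}$, so that $\sqrt{\tm SAT}$ is the right order. On the directed cycle $\sigma_s=|r(s)-\rho|$, so $W\leq\sqrt S/2$ for all rewards, and $\sqrt{\tm SAT}$ is too large by a factor of $S$.

If all policies satisfy $|\lambda_i|\leq1-\gamma$ for $i\geq2$, then $\tb\leq S/\gamma$ by Lemma~\ref{lem:rel}. Theorems~\ref{thm:spectrum} and~\ref{thm:upper} show that the minimax regret under this assumption is $\tilde\Theta(S\sqrt{AT/\gamma})$ for $T\geq CS^5A/\gamma^2$.

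To say precisely which parameters can replace $\tm$, let $\theta$ assign a number $\theta(P)\geq1$ to each ergodic chain. In the following definitions and in Corollary~\ref{cor}, constants may depend on $\theta$.
\begin{itemize}
\item $\theta$ is \textit{robust} if, for some $C$, we have $\theta(P')\leq C\theta(P)$ whenever $P'$ has $S$ states and is $(2S\tm(P))^{-C}$-close to a splitting of $P$. By Lemmas~\ref{lem:rel}, \ref{lem:split}, and~\ref{lem:pert}, both $\tm$ and $\tc$ are robust.
\item $\theta$ is \textit{admissible} if some algorithm, given $T$ and any $\bar t\geq\tm$, achieves in all ergodic MDPs
\begin{equation}\label{eq:adm}
 \E R_T\leq C\Big(\sqrt{\max\nolimits_\pi\theta(P_\pi)\,SAT}+(SA\bar t\,)^C\Big)\iota^C .
\end{equation}
It is \textit{admissible for the optimal policy} if this holds with the maximum restricted to optimal policies.
\item $\theta'\preceq\theta$ means that, for some $C$, all ergodic $P$ with $S$ states satisfy $\theta'(P)\leq C\theta(P)\log^C(3S\tm(P))$.
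\end{itemize}

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] A robust parameter $\theta$ is admissible if and only if $\tc\preceq\theta$.
\item[(b)] Let $\theta=O(\tm)$ be a parameter that splitting increases by at most a constant factor. Then $\theta$ is admissible for the optimal policy if and only if $\tb\preceq\theta$.
\end{enumerate}
\end{corollary}

The parameter $1/\beta$ separates the two cases. It is admissible by Lemma~\ref{lem:rel} and Theorem~\ref{thm:upper}, with no dependence on the smallest stationary probability. Now consider the walk on $\{0,\ldots,S-1\}$ that moves up with probability $\frac16$ and down with probability $\frac13$ where possible, and stays otherwise. It is lazy and reversible with $\tm=O(S)$, and $1/\beta=O(1)$ by Cheeger's inequality~\cite{levin}. However, $\tb\geq D(0,0)-D(S-1,0)\geq(S-1)/2$. So $1/\beta$ is not admissible for the optimal policy.

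\subsection{Proof of Theorem~\ref{thm:chain}}

\subsubsection{Hiding good actions in a chain}

Fix an ergodic chain $P$ and rewards $r$ with average $\rho$ and bias $h$. Let $P^+$ be a chain with the same positive entries that differs from $P$ only in the rows of a set $G$. For $s\in G$ put
\[
 w_s:=(P^+h-Ph)(s),\qquad k_s:=\KL\big(P(s,\cdot),P^+(s,\cdot)\big).
\]
For a vector $z=(z_s)_{s\in G}$ of actions, let $M_z$ be the MDP with rewards $r(s)$ in which action $z_s$ in state $s\in G$ follows $P^+$, while all other pairs follow $P$.

\begin{lemma}\label{lem:hide}
Suppose that for each $s\in G$ we have $w_s\geq0$, and that there is an $n_s$ with the following properties:
\begin{enumerate}
\item[(i)] $\E N_s\leq n_s$ in every $M_z$, for all algorithms and initial states;
\item[(ii)] $T\mu^+(s)\geq\frac34n_s$, where $\mu^+$ is the stationary distribution of $P^+$;
\item[(iii)] $n_sk_s\leq A/512$.
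\end{enumerate}
Then every algorithm has $\E R_T\geq\frac18\sum_{s\in G}n_sw_s-\spn(h)$ in some $M_z$.
\end{lemma}
\begin{proof}
With respect to $(\rho,h)$, the pair $(s,z_s)$ has advantage $w_s$, and all other pairs have advantage $0$. By \eqref{eq:adv} and (ii),
\begin{equation}\label{eq:reg}
 \E_zR_T\geq\sum_{s\in G}w_s\big(\tfrac34n_s-\E_zN_{s,z_s}\big)-\spn(h).
\end{equation}
Fix $s$ and all other coordinates of $z$. Let $\mathbb P_a$ be the law of the trajectory when $z_s=a$, and $\mathbb P_\circ$ its law when all actions in $s$ follow $P$. Since $A\geq2$, the latter MDP can be simulated in $M_z$ by avoiding $z_s$, so (i) applies to it as well. Applying (i) also conditionally on the history at each visit to $s$, we get under all these laws
\[
 \E N_s^2\leq2\,\E\sum_{t\leq T}\one\{s_t=s\}\sum_{t\leq u\leq T}\one\{s_u=s\}\leq2n_s^2 .
\]
We use Cauchy--Schwarz, the inequality $\int(\sqrt{d\mathbb P_a}-\sqrt{d\mathbb P_\circ})^2\leq\KL(\mathbb P_\circ,\mathbb P_a)$, and the chain rule $\KL(\mathbb P_\circ,\mathbb P_a)=k_s\E_\circ N_{s,a}$ to obtain
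\begin{align*}
 \E_aN_{s,a}-\E_\circ N_{s,a}
 &=\int N_{s,a}\big(\sqrt{d\mathbb P_a}+\sqrt{d\mathbb P_\circ}\big)\big(\sqrt{d\mathbb P_a}-\sqrt{d\mathbb P_\circ}\big)\\
 &\leq\sqrt{8n_s^2\,k_s\,\E_\circ N_{s,a}} .
\end{align*}
As $\sum_a\E_\circ N_{s,a}\leq n_s$, Jensen's inequality and (iii) give
\[
 \frac1A\sum_a\E_aN_{s,a}\leq\frac{n_s}A+n_s\sqrt{\frac{8n_sk_s}A}\leq\frac58\,n_s .
\]
It remains to average \eqref{eq:reg} over $z$.
\end{proof}

\subsubsection{Tilting along the bias}

Let $n_s:=1.2\,T\mu(s)$, and for $\sigma_s>0$ let $\veps_s:=\sigma_s^{-1}\sqrt{A/(512n_s)}$. Let $G$ consist of the states with $\sigma_s>0$, $\veps_sH\leq\eta$, and $T\mu(s)\geq20H$. For $s\in G$ set
\[
 P^+(s,y):=P(s,y)\Big(1+\veps_s\big(h(y)-Ph(s)\big)\Big).
\]
These rows sum to one, all $M_z$ belong to $\M_\eta(P,r)$, and $w_s=\veps_s\sigma_s^2$.

Lemmas~\ref{lem:sum} and~\ref{lem:pert}(a) give $\E N_s\leq1.1\,T\mu(s)+2H\leq n_s$ and $T\mu^+(s)\geq0.9\,T\mu(s)=\frac34n_s$, which are (i) and (ii). Since $-\log(1+x)\leq x^2-x$ for $|x|\leq\frac12$, we have $k_s\leq\veps_s^2\sigma_s^2$, which gives (iii).

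Put $b_s:=\sigma_s\sqrt{An_s/512}$ for all states, so that $n_sw_s=b_s$ on $G$. We claim that $b_s\leq AH/\eta$ outside $G$. This is clear if $\sigma_s=0$. If $\veps_sH>\eta$, it follows from $b_s=A/(512\veps_s)$. If $T\mu(s)<20H$, then $b_s\leq H\sqrt{AH}\leq AH/\eta$. Hence Lemma~\ref{lem:hide} yields
\[
 \E R_T\geq\frac18\sum_sb_s-\frac{SAH}{8\eta}-H\geq\frac{W(P,r)}{200}\sqrt{AT}-\frac{SAH}\eta
\]
in some $M_z$. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

We add actions that are almost optimal and that move at random between states of smallest and largest bias. Their values are hard to estimate, and the learner cannot afford to ignore them.

\subsubsection{Construction}

Take a reward vector attaining $\tb(P)$ and map it affinely to $r\in[\frac14,\frac34]^m$. Then $\rho\in[\frac14,\frac34]$, and we may shift the bias $h$ so that it has minimum $h(x^-)=0$ and maximum $h(x^+)=H/2$. Let $\bar P$ be obtained by splitting $x^-$ into $S-m+1$ copies. Arrange as many copies as possible into a complete binary tree with root $o$ and depth $d$. Then $S/8\leq2^d\leq S$. Set
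\[
 q:=\frac1{4H},\qquad\Delta:=L\sqrt{\frac{HSA}T}\leq10^{-3},\qquad\veps:=128\Delta\leq\frac16 .
\]
As $d\leq H$, we have $(1-q)^d\geq\frac34$. Let $\nu$ be the average of the uniform distribution on all states and the two point masses $\delta_{x^+}$ and $\delta_o$.

In $M_0$, action $0$ follows $\bar P$ and pays $r(s)$. An action $a\in\{1,\ldots,A-1\}$ \textit{restarts} from $\nu$ with probability $q$. Otherwise it moves from an inner node of the tree to the left or right child, according to the parity of $a$, and it leaves any other state unchanged. Its reward in state $s$ is
\[
 \rho+q\big(h(s)-\nu^\top h\big)-\Delta\in[0,1].
\]
Under these actions only restarts change $h$. So with respect to $(\rho,h)$, action $0$ has advantage $0$ and all other actions have advantage $-\Delta$.

An \textit{arm} is a pair of a leaf and an action $a\geq1$. There are $K=2^d(A-1)\geq SA/12$ arms. The MDP $M_j$ differs from $M_0$ only in that arm $j$ restarts from $\nu':=\nu+\veps(\delta_{x^+}-\delta_o)$. This raises its advantage by $q\veps H/2=16\Delta$.

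\subsubsection{Mixing times and optimal policies}

Every action $a\geq1$ leads to every state with probability at least $\zeta:=q/(3S)$. Together with the ergodicity of $\bar P$, this makes all the MDPs ergodic. Claim (a) now follows from \eqref{eq:adv}.

Let $Q$ be the chain of any policy and $n:=\tm(P)$. Let $b(s)$ be the probability that the policy, started in $s$, uses an action $a\geq1$ within $n$ steps. If $b(s),b(s')\leq\frac18$, then $Q^n(s,\cdot)$ and $Q^n(s',\cdot)$ are within distance $\frac12+\frac28$. If $b(s)>\frac18$, we condition on the first such action. The law of the next state dominates $\zeta$ times any distribution, in particular that of the chain started in $s'$ at the same time. Hence $Q^n(s,\cdot)\geq\frac\zeta8Q^n(s',\cdot)$. In all cases the two rows are within distance $1-\frac\zeta8$, so $\tm(Q)\leq Cn/\zeta\leq CS\,\tm(P)^2$.

Now consider $M_j$, and let $\ell$ be the leaf of arm $j$. Let $\pi'$ be a policy that uses only actions $a\geq1$, leads from $o$ to $\ell$, and plays arm $j$ there. It is in $\ell$ whenever the last restart went to $o$ and was followed by at least $d$ further steps. So $\mu_{\pi'}(\ell)\geq\frac16\cdot\frac34=\frac18$, and \eqref{eq:adv} gives
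\begin{equation}\label{eq:gain}
 \Delta\leq\rho^*-\rho\leq15\Delta\qquad\text{in }M_j.
\end{equation}
Let $\tau$ be the hitting time of $\ell$. Under $\pi'$ its law is the same as in $M_0$. There the restarts cut time into independent cycles of mean length $1/q$, each reaching $\ell$ with probability at least $\frac14$. Adding the wait for the first restart, Wald's identity gives $\E^{\pi'}_s\tau\leq5/q=20H$.

By \eqref{eq:opt}, the function $g:=h^*-h$ satisfies
\[
 g(s)\geq\alpha(s,a)-(\rho^*-\rho)+p(\cdot|s,a)^\top g,
\]
with equality for the actions of an optimal policy $\pi^*$. Outside $\ell$ the advantages lie in $[-\Delta,0]$. Summing up to time $\tau$ under both policies and using \eqref{eq:gain},
\[
 \Delta\,\E_s^{\pi^*}\tau\leq g(\ell)-g(s)\leq16\Delta\,\E_s^{\pi'}\tau\leq320H\Delta .
\]
Since $\rho^*>\rho$, the policy $\pi^*$ plays arm $j$ in $\ell$. For $n':=\lceil640H\rceil$, Markov's inequality therefore gives $P_{\pi^*}^{n'}(s,\ell)\geq\frac12(1-q)^{n'}\geq c$ for all $s$. This proves (b).

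\subsubsection{Bounding the regret}

Let $N_j$ count the plays of arm $j$, and let $c_1:=10^{-8}$. If $\E_{M_0}N_j\geq c_1H/\Delta^2$ for all $j$, then by \eqref{eq:adv}
\[
 \E_{M_0}R_T\geq\frac{c_1HK}\Delta-H\geq\frac{c_1}{12L}\sqrt{HSAT}-H .
\]
Otherwise some $j$ has $\E_{M_0}N_j<c_1H/\Delta^2\leq c_1T$. By convexity and comparison with the $\chi^2$-divergence, one play of arm $j$ contributes at most
\[
 q\KL(\nu,\nu')\leq q\veps^2\Big(\frac1{\nu'(x^+)}+\frac1{\nu'(o)}\Big)\leq9q\veps^2=\frac{192^2\Delta^2}H
\]
to the divergence between the trajectory laws in $M_0$ and $M_j$. Pinsker's inequality gives $\E_{M_j}N_j\leq(c_1+192\sqrt{c_1})T\leq T/30$. By \eqref{eq:adv} and \eqref{eq:gain},
\[
 \E_{M_j}R_T\geq T\Delta-15\Delta\,\E_{M_j}N_j-H\geq\frac L2\sqrt{HSAT}-H ,
\]
which proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:spectrum}}

Eigenvalues of non-reversible chains can be extremely sensitive to perturbations~\cite{mehta}, so we need a family in which they do not move at all. We use a variant of the winning streak chain~\cite{levin}.

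\subsubsection{A family with constant spectrum}

The states are a sink $o$, a set $G$ of $m:=\lfloor\frac{S-1}2\rfloor\geq S/4$ decision states, and a corridor $y_1,\ldots,y_l$ with $l:=S-1-m$. The reward is $1$ in the corridor and $0$ elsewhere. Assign the given eigenvalues to the states $s\neq o$, the $l$ largest ones to the corridor, and write $\gamma_s:=1-\lambda_s$. With $q:=1/(2\kappa)$ we have
\[
 \sum_{i=1}^l\frac1{\gamma_{y_i}}\geq\frac\kappa2\qquad\text{and}\qquad q\leq\frac{\gamma_s}2 .
\]
From every state the chain restarts with probability $q$ from the uniform distribution $\nu$ on $G$. Otherwise the sink stays in place. A state $s\neq o$ stays with probability $\lambda_s$ and advances with the remaining probability $\gamma_s-q$. Advancing leads from $y_i$ to $y_{i+1}$, where $y_{l+1}:=o$. From a decision state it leads to $y_1$ or to $o$. The conditional probability of $y_1$ is $\frac12$ in $P$ and $\frac12+\veps$ in $P^+$, where
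\[
 \veps:=\tfrac1{40}\sqrt{\kappa mA/T}\leq\tfrac14 .
\]

The resulting MDPs $M_z$ are ergodic. The chain of any stationary policy has the form $U+q\one\nu^\top$. Here $U$ is triangular with diagonal entries $\lambda_s$ and $1-q$, and $U\one=(1-q)\one$. The matrices $U$ and $U+q\one\nu^\top$ both preserve the constant functions and induce the same map on the quotient by them. So the eigenvalue $1-q$ is replaced by $1$ and all others are kept, as in Brauer's theorem~\cite{brauer}.

\subsubsection{Bounding the regret}

Let $h$ be the bias under $P$ and $d_i:=h(y_i)-h(o)$. Subtracting the equations $h-Ph=r-\rho\one$ at $y_i$ and at $o$ gives $\gamma_{y_i}d_i=1+(\gamma_{y_i}-q)d_{i+1}$. Equivalently, $1-qd_i=(1-q/\gamma_{y_i})(1-qd_{i+1})$. As $d_{l+1}=0$,
\[
 d_1=\frac1q\Big(1-\prod_i\Big(1-\frac q{\gamma_{y_i}}\Big)\Big)\geq2\kappa\,(1-e^{-1/4})\geq\frac25\kappa .
\]
For $s\in G$ it follows that $w_s=(\gamma_s-q)\veps d_1\geq\gamma_s\veps\kappa/5$. Moreover, $k_s\leq-\frac{\gamma_s}2\log(1-4\veps^2)\leq4\gamma_s\veps^2$.

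Under any algorithm, $\mathbb P\{s_{t+1}=s\}=q/m+\lambda_s\mathbb P\{s_t=s\}$ for $s\in G$. Hence $\mu^+(s)=q/(m\gamma_s)$, and since $Tq/m\geq3$,
\[
 \E N_s\leq\frac{Tq/m+1}{\gamma_s}\leq\frac{4Tq}{3m\gamma_s}=:n_s .
\]
So conditions (i) and (ii) of Lemma~\ref{lem:hide} hold. Condition (iii) holds because $n_sk_s\leq8T\veps^2/(3\kappa m)=A/600$. With $\spn(h)\leq\kappa$ from Lemma~\ref{lem:rel}, we obtain
\[
 \E R_T\geq\frac{T\veps}{60}-\kappa\geq\frac{\sqrt{\kappa SAT}}{4800}-\kappa
\]
in some $M_z$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $H^*:=\tb(P_{\pi^*})\leq H$, and normalize $h^*$ to take values in $[0,H^*]$. For $x=(s,a)$ write $p_x:=p(\cdot|s,a)$, $V_x:=V_{p_x}$, and $m_x(f):=r(x)+p_x^\top f$. Let $\sigma_x$ be the standard deviation of the observed value $r+h^*(s')$ at $x$, and let $\Delta_x:=\rho^*+h^*(s)-m_x(h^*)\in[0,2H]$. With $x_t:=(s_t,a_t)$, put
\[
 \Gamma:=\E\sum_t\Delta_{x_t},\qquad Z:=\sum_x\sigma_x\sqrt{\E N_x}.
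\]
By \eqref{eq:adv} we have $\E R_T\leq\Gamma+H$, so it suffices to bound $\Gamma$.

\subsubsection{Optimism and estimation error}

For $n$ i.i.d.\ variables in $[0,1]$, the empirical and the true standard deviation differ by at most $C\sqrt{\log(2/\delta)/n}$ with probability $1-\delta$ (Theorem 10 of~\cite{maurer}). We combine this with Bernstein's inequality and a union bound over all pairs, states, and sample sizes. This gives an event $\mathcal E$ of probability at least $1-\frac1T$ on which, in all phases and for all observed pairs $x$ and all states $y$,
\begin{align*}
 |\hat m_x(h^*)-m_x(h^*)|&\leq C\big(\sigma_x\sqrt{\iota/n_x}+H\iota/n_x\big),\\
 |\hat\sigma_x(h^*)-\sigma_x|&\leq CH\sqrt{\iota/n_x},\\
 |\hat p_x(y)-p_x(y)|&\leq C\big(\sqrt{p_x(y)\iota/n_x}+\iota/n_x\big),
\end{align*}
where $\hat p_x$ is the empirical transition distribution. For large $C_0$ the first two lines give $U_x(h^*)\geq m_x(h^*)$, which also holds for unobserved pairs. So on $\mathcal E$ the pair $(\rho^*,h^*)$ is feasible and $\rho_k\geq\rho^*$.

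Let $g_k:=h_k-h^*+H\in[0,2H]^S$. Multiply the third line by $|g_k(y)-p_x^\top g_k|$, respectively by its square, and sum over $y$. This yields
\begin{align*}
 |(\hat p_x-p_x)^\top g_k|&\leq C\big(\sqrt{SV_x(g_k)\iota/n_x}+HS\iota/n_x\big),\\
 V_{\hat p_x}(g_k)&\leq C\big(V_x(g_k)+H^2S\iota/n_x\big).
\end{align*}
As $\hat\sigma_x(h_k)\leq\hat\sigma_x(h^*)+\sqrt{V_{\hat p_x}(g_k)}$, on $\mathcal E$ each step $t$ of phase $k$ satisfies $U_{x_t}(h_k)\leq m_{x_t}(h_k)+B_t$, where
\[
 B_t:=C\bigg(\sigma_{x_t}\sqrt{\frac\iota{n_{x_t}}}+\sqrt{\frac{SV_{x_t}(g_k)\iota}{n_{x_t}}}+\frac{HS\iota}{n_{x_t}}\bigg)+4H\,\one\{\mathcal E\text{ fails}\}.
\]
For an unobserved pair this is immediate from the definition of $U_x$. Since $\rho^*+h_k(s_t)\leq U_{x_t}(h_k)$ on $\mathcal E$, we arrive at
\begin{equation}\label{eq:step}
 \Delta_{x_t}+g_k(s_t)-p_{x_t}^\top g_k\leq B_t .
\end{equation}
The left side is at most $4H$, so \eqref{eq:step} also holds when $\mathcal E$ fails.

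\subsubsection{Summing over the phases}

There are at most $K:=CSA\iota$ phases, and at the $i$-th visit to $x$ we have $n_x\geq i/2$. Hence $\sum_{t:x_t=x}n_x^{-1/2}\leq C\sqrt{N_x}$ and $\sum_t1/n_{x_t}\leq CSA\iota$.

Let $B:=\E\sum_tB_t$. In expectation, $p_{x_t}^\top g_k$ can be replaced by $g_k(s_{t+1})$, so that \eqref{eq:step} telescopes within each phase. This gives $\Gamma\leq B+2HK$. From \eqref{eq:step} we also get $g_k(s_t)^2-(p_{x_t}^\top g_k)^2\leq4HB_t$, that is,
\[
 V_{x_t}(g_k)\leq p_{x_t}^\top g_k^2-g_k(s_t)^2+4HB_t .
\]
Telescoping again, $\E\sum_tV_{x_t}(g_k)\leq4H^2K+4HB$. By Cauchy--Schwarz,
\[
 B\leq C\Big(\sqrt\iota\,Z+\sqrt{S^2A\iota^2(H^2K+HB)}+HS^2A\iota^2\Big).
\]
Solving for $B$, we conclude that
\begin{equation}\label{eq:master}
 \Gamma\leq C\big(\sqrt\iota\,Z+HS^2A\iota^2\big).
\end{equation}

\subsubsection{From the learner's variance to that of policies}

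Let $V:=\E\sum_tV_{x_t}(h^*)$. Since $\sigma_x^2\leq\frac12+2V_x(h^*)$, we have $Z^2\leq SA(T+2V)$. We bound $V$ in two ways.

First, $h^*(s)-p_x^\top h^*\leq1+\Delta_x$. Telescoping the squares as above gives $V\leq(H^*)^2+2H^*(T+\Gamma)$.

Second, fix a policy $\pi$ with bias $h_\pi$, and shift $g:=h^*-h_\pi$ to take values in $[0,2H]$. Then
\[
 (g-P_\pi g)(s)=\Delta_{s,\pi(s)}-(\rho^*-\rho_\pi)\leq\Delta_{s,\pi(s)} .
\]
By \eqref{eq:var}, the $\mu_\pi$-average of $V_{s,\pi(s)}(g)$ is at most $4H$ times that of $\Delta_{s,\pi(s)}$. As $V_x(h^*)\leq2V_x(h_\pi)+2V_x(g)$, the function
\[
 u(x):=V_x(h^*)-8H\Delta_x
\]
has stationary average at most $2\tc$ under every policy. Its span is at most $17H^2$, so Lemma~\ref{lem:sum} gives $V\leq2\tc T+8H\Gamma+17H^3$.

Altogether, $Z^2\leq CSA(\min\{\tc,H^*\}T+H\Gamma+H^3)$. Inserting this into \eqref{eq:master} and solving for $\Gamma$ proves the first claim.

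In $\M_\eta(P,r)$ the rewards are deterministic, and $h^*$ is a shift of the bias of a chain $\eta$-close to $P$. By Lemma~\ref{lem:pert}, the input $H=2\tb(P)$ is valid. Together with Lemma~\ref{lem:sum} it also gives
\[
 Z\leq\sum_s\Big(1.1\,\sigma_s+\frac1{25S}\Big)\sqrt{A\big(1.1\,T\mu(s)+H\big)}
 \leq C(W(P,r)+1)\sqrt{AT}+CH^{3/2}S\sqrt A .
\]
The second claim follows from \eqref{eq:master}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Sufficiency follows in both parts from Theorem~\ref{thm:upper} with $H=2\bar t$. If $\bar t\leq T$, the logarithm in the definition of $\preceq$ is $O(\iota)$, and otherwise $R_T\leq T\leq\bar t$.

For necessity let $P$ be ergodic with $m\geq2$ states, and put $S:=2m$ and $t:=\tm(P)$.

(a) Let $A:=2$, let $r$ attain $\tc(P)$, and let $\bar P$ be the splitting from Lemma~\ref{lem:split}. Let $\eta:=(2St)^{-C_1}$ for a large constant $C_1$. Then all policies of all MDPs in $\M_\eta(\bar P,r)$ have parameter at most $C\theta(P)$ and mixing time at most $\bar t:=3t$, and Theorem~\ref{thm:chain} applies with $H=2t$. For $T:=(2St)^{C_2}$ with a large integer $C_2$, the terms $SAH/\eta$ and $(SA\bar t\,)^C$ are at most $\sqrt{ST}$. Comparing Theorem~\ref{thm:chain} with \eqref{eq:adm} gives $\sqrt{\tc(P)-1}\leq C\sqrt{\theta(P)}\,\iota^C$, where $\iota=O(\log(St))$.

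(b) Let $H:=\tb(P)$. If $H<\log_2S$, there is nothing to show. Otherwise apply Theorem~\ref{thm:optimal} with $A:=3$, and give the algorithm $\bar t:=CSt^2$. Choose $T:=(2St)^{C_2}$ so large that $(SA\bar t\,)^C$ and $H$ are at most $\sqrt{T}$. By Theorem~\ref{thm:optimal}(b) and \eqref{eq:adm}, the regret in each $M_j$ with $j\geq1$ is at most $C\iota^C\sqrt{HSAT}$. So some $L=O(\iota^C)$ excludes the second alternative of Theorem~\ref{thm:optimal}(c), and the condition on $T$ holds when $C_2$ is large. The first alternative and \eqref{eq:adm} for $M_0$ then give $\sqrt H\leq CL\sqrt{\theta(P)}\,\iota^C$. \qed

\section{Discussion and Conclusion}

The mixing time in the bound of~\cite{ortner} can be lowered to the autocorrelation time of the worst policy, or to the worst-case bias span of the optimal policy. In the sense of Corollary~\ref{cor}, it cannot be lowered further.

Some questions are not covered by our results. Theorem~\ref{thm:optimal} uses that the learner cannot rule out $M_1,\ldots,M_K$ in advance, so it does not apply when a small parameter of the optimal policy is promised. Theorem~\ref{thm:spectrum} settles the dependence on the eigenvalue gap, but it identifies the best parameter only for real nonnegative spectra. For a given complex spectrum, Kemeny's constant may be too large. We have not optimized the additive terms or the logarithmic factors. Finally, $W(P,r)$ describes MDPs whose actions are all close to one chain. It would be interesting to find the corresponding quantity near an MDP whose optimal policies have very different stationary distributions.

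\end{document}
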